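# Filter-OMD: Adaptive Neyman Allocation Against Stationary Designs, with a Sharp Memory Threshold at T/log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential experiments are often randomized in pairs, in permuted blocks, or by other rules that correlate nearby assignments. The theory of Adaptive Neyman Allocation nevertheless compares adaptive designs with an oracle that flips independent coins. We ask how much serial dependence this oracle can be granted before it becomes impossible to match. We work in the design-based framework, with $T$ units in arbitrary order and bounded fourth moments. The oracle may use the Horvitz–Thompson estimator with any stationary design whose correlations vanish from lag $m$ on. We show that it can be matched if and only if $m=o(T/\log T)$. The positive half is achieved by Filter-OMD, an adaptive design with an exactly unbiased estimator and asymptotically valid confidence intervals. The negative half holds for every adaptive design and every estimator. Clip-OGD and its unit-by-unit successors already fail at $m=2$.

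## 1 Introduction

In clinical trials, field experiments and online platforms, units that arrive close together often have related outcomes. Experimenters exploit this by correlating the assignments. Pairing neighbors cancels a slow drift, while other schemes cancel seasonal patterns. A poorly chosen correlation amplifies these patterns instead, and the best choice depends on outcomes that are unknown at the design stage.

Dai, Gradu and Harshaw (2023) resolved the analogous difficulty for the treatment probability. Their adaptive design, Clip-OGD, is asymptotically as precise as the Bernoulli design that would be chosen with knowledge of all potential outcomes. This paper asks whether the dependence between assignments can be learned as well, and over how long a range.

Short ranges might seem to be the limit. A stationary design with memory $m$ has $m-1$ correlations to tune, and a wrong choice can inflate the variance by a factor of $m$. We find that the memory can nevertheless be almost as long as the experiment. Our contributions are the following.

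1. **A Stationary Oracle.** We define the smallest Horvitz–Thompson variance $V_m^*$ among stationary designs with memory $m$. Adaptive Horvitz–Thompson and augmented inverse probability weighted (AIPW) estimators can miss it by a factor of order $m$, whatever the design.
2. **Filter-OMD.** We construct a design and an unbiased estimator with $T\operatorname{Var}(\hat\tau)\le TV_m^*+O\big((m\log T/T)^{1/5}\big)$.
3. **A Sharp Threshold.** For $m\ge2$, every procedure has excess normalized mean squared error $\Omega\big(\min\{1,\sqrt{m\log m/T}\}\big)$ on some outcome sequence. The oracle can therefore be matched exactly when $m=o(T/\log T)$.
4. **Confidence Intervals.** We give valid intervals whose width reflects the full gain of the stationary oracle over the Bernoulli oracle.

The two bounds identify the threshold. They do not identify the rate of convergence below it, since their exponents differ.

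### 1.1 Related Work

The closest work is that of Dai, Gradu and Harshaw (2023), who obtain normalized regret $T^{-1/2+o(1)}$ against the best Bernoulli design. Noarov et al. (2025) improve this to nearly $\log T/T$ under stronger conditions on the outcomes. Chen et al. (2025) obtain the optimal rate $T^{-1/2}$ for regression-adjusted estimators. They observe that a unit-specific oracle is unattainable, and they leave open which stronger oracles are meaningful. In all three papers, the oracle assigns treatments independently. Li and Zhao (2026) develop design-based inference for given adaptive designs, including designs that randomize blocks of units jointly.

Correlated assignment has mostly been studied offline. Its variance is a quadratic form in the outcomes, with a worst case governed by the largest eigenvalue of the assignment covariance (Efron, 1971; Harshaw et al., 2024). Bai (2022), Cytrynbaum (2023), and Morrison and Owen (2024) characterize optimal correlations given oracle information. Serial dependence has been optimized under time series models or worst-case criteria (Kiefer and Wynn, 1984; Guo and Liang, 2026; Hu, 2026). Bibaut et al. (2021) discuss learning the best of finitely many designs in a stochastic model. We know of no earlier regret bound against stationary designs for arbitrary fixed outcomes.

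Several of our tools are borrowed. The learning rule is matrix exponentiated gradient (Tsuda, Rätsch and Warmuth, 2005; Warmuth and Kuzmin, 2006). Correcting an estimator with independently randomized units is in the spirit of Aronow and Middleton (2013). Reading data windows in both directions comes from linear prediction (Ulrych and Clayton, 1976), and the commutativity of convolution is used to analyze fitted filters by Harchaoui et al. (2015). The scale $m\log m/T$ is familiar from Toeplitz covariance estimation (Cai, Ren and Zhou, 2013). The main new step is Lemma A.2, which shows that a ridge correction caps the variance at precisely the loss that the learning rule controls.

## 2 Preliminaries

### 2.1 Potential Outcomes and Procedures

Units $t\in[T]$ arrive in order, with $T\ge2$. Unit $t$ has fixed potential outcomes $y_t(1),y_t(0)$, receives $Z_t\in\{0,1\}$, and reveals $Y_t=y_t(Z_t)$. The estimand is $\tau=T^{-1}\sum_t\tau_t$, where $\tau_t=y_t(1)-y_t(0)$. Define $S(k)$ and $\rho$ by
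$$S(k)^2=\frac1T\sum_t y_t(k)^2,\qquad \rho\, S(1)S(0)=\frac1T\sum_t y_t(1)y_t(0).$$

A *procedure* chooses each $Z_t$ as a function of a random seed and the earlier observations. It then reports an estimate $\hat\tau$, a function of the seed and all observations. The seed is the only source of randomness.

### 2.2 Asymptotics and Assumptions

Limits are taken along triangular arrays, so both the outcomes and $m$ may change with $T$. We need only the upper moment bound of Dai, Gradu and Harshaw (2023).

**Assumption 1.** There is a constant $C$ with $T^{-1}\sum_t y_t(k)^4\le C^4$ for $k\in\{0,1\}$.

The experimenter need not know $C$, and the order of the units is unrestricted.

Throughout, $K$ denotes an absolute constant that may change between occurrences, and $x\lesssim x'$ means $x\le Kx'$. Norms are Euclidean or operator norms, and $\preceq$ is the positive semidefinite order. A scalar added to a matrix stands for that multiple of the identity.

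## 3 Stationary Designs: A Stronger Non-Adaptive Ideal

Fix an overlap level $\delta\in(0,1/2]$.

**Definition 1.** A *stationary design* is the law of a binary sequence $(Z_t)_{t\in\mathbb Z}$ with $\Pr(Z_t=1)=p$ and $\operatorname{Corr}(Z_s,Z_t)=\gamma(s-t)$ for all $s,t$. It has *memory $m$* if $\gamma(k)=0$ whenever $|k|\ge m$. Let $\mathcal D_m$ be the set of such designs with $p\in[\delta,1-\delta]$.

Bernoulli designs have memory 1. Any rule for randomizing $m$ units with a common marginal probability yields a design with memory $m$: repeat it independently on consecutive blocks, placed at a uniformly random offset. This covers adjacent pairs, permuted blocks and switchbacks. The class also contains designs with no block structure, such as any binary function of a sliding window of $m$ i.i.d. variables.

Put $\theta=\sqrt{(1-p)/p}$, $w^p_t=\theta y_t(1)+\theta^{-1}y_t(0)$ and $u_t=(Z_t-p)/\sqrt{p(1-p)}$. Then
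$$Y_t\Big(\frac{Z_t}{p}-\frac{1-Z_t}{1-p}\Big)=\tau_t+u_tw_t^p. \tag{1}$$
The Horvitz–Thompson estimator averages the left side. Under a design $D$, its variance $V(D)$ therefore satisfies
$$T^2V(D)=(w^p)^\top\Gamma w^p,\qquad \Gamma_{st}=\gamma(s-t). \tag{2}$$

**Definition 2.** The *stationary Neyman variance* is $V_m^*=\inf_{D\in\mathcal D_m}V(D)$. The *stationary Neyman regret* of a procedure is
$$\mathcal R_T(m)=T\,\mathbb E(\hat\tau-\tau)^2-TV_m^*.$$

If the Neyman probability lies in $[\delta,1-\delta]$, then $TV_1^*=2(1+\rho)S(1)S(0)$ is the usual normalized Neyman variance. For the adaptive Horvitz–Thompson estimator, $\mathcal R_T(1)$ is then the expected Neyman regret divided by $T$. Larger $m$ gives a stronger oracle.

## 4 Learning the Dependence: A Matrix Optimization Approach

### 4.1 Filters and Windows: A Linear Formulation

The spectral density of a design in $\mathcal D_m$ is a nonnegative trigonometric polynomial of degree below $m$. By the Fejér–Riesz theorem, there is a unit vector $a\in\mathbb R^m$ with $\gamma(k)=\sum_l a_la_{l+k}$. We call $a$ a *filter* of the design.

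Consider an *epoch* of $M\ge2m$ consecutive units, labeled $1,\dots,M$. Extend $x\in\mathbb R^M$ by zeros. Each window $\{i,\dots,i+m-1\}$ that meets the epoch gives two row vectors,
$$2^{-1/2}(x_i,\dots,x_{i+m-1})\quad\text{and}\quad 2^{-1/2}(x_{i+m-1},\dots,x_i).$$
Stack the rows of the windows contained in the epoch into a matrix $\mathsf H(x)$, and the remaining rows into $\mathsf B(x)$. Expanding the squares gives
$$\|\mathsf H(x)a\|^2+\|\mathsf B(x)a\|^2=x^\top\Gamma x. \tag{3}$$
The variance is thus linear in $aa^\top$. We call unit $t$ *inner* if $m\le t\le M-m+1$, and an *edge* unit otherwise.

We discretize $\mathcal D_m$ into a finite *menu* $\mathcal M$ of pairs $(D,a)$. Let $\mathcal P=\{\delta+i/T:i=0,1,\dots\}\cap[\delta,1-\delta]$. For each $p\in\mathcal P$, include:

- finitely many designs, each with a filter, whose correlation sequences are $1/T$-dense in $\ell^1$ among the designs of $\mathcal D_m$ with probability $p$;
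- the Bernoulli($p$) design $m$ times, once with each standard basis vector as its filter.

Let $d=m|\mathcal P|\le mT$. Represent $(D,a)$ by the $d\times d$ block diagonal matrix that has $aa^\top$ in block $p$ and zeros elsewhere. The convex hull $\mathcal K$ of these matrices consists of positive semidefinite matrices of trace one, and it contains $I/d$.

### 4.2 Filter-OMD: Mirror Descent with a Ridge Correction

Online mirror descent on $\mathcal K$ pays only $\log d$ for the size of the class. The obstacle is the size of the losses. The variance in one epoch can be of order $mM$, which makes the standard regret bound vacuous once $m$ exceeds $\sqrt T$.

Filter-OMD caps these losses at the estimation stage. It sets aside a small random *pilot* within each epoch. Any pattern strong enough to cause a very large error is visible in the pilot, and a ridge filter subtracts its contribution. The same pilot supplies the feedback for learning. The parameters are
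$$\varepsilon=\Big(\frac{m\log T}{T}\Big)^{1/5},\qquad M=\lceil m/\varepsilon\rceil,\qquad \Lambda=M/\varepsilon^3.$$
If $\varepsilon>1/2$, we use the Bernoulli(1/2) design with the Horvitz–Thompson estimator. Otherwise we run Algorithm 1.

**Algorithm 1 (Filter-OMD).** Cut $\mathbb Z$ into epochs of length $M$ at a uniformly random offset $O$. Units outside $[T]$ are fictitious and have zero outcomes. Let $\pi_t=\varepsilon$ for inner units and $\pi_t=1/2$ for edge units. Set $X_1=I/d$. For each epoch $j$ that meets $[T]$, in order:

1. **Choose a design.** Write $X_j$ as a mixture of menu entries and draw $(D,a)$ from it. Let $p$ be the probability of $D$.
2. **Assign.** Draw $Z^\circ$ on the epoch from $D$. Independently, draw independent pilot indicators $\chi_t\sim\text{Bernoulli}(\pi_t)$. If $\chi_t=1$, choose $Z_t$ by a fresh fair coin. Otherwise set $Z_t=Z_t^\circ$.
3. **Evaluate.** For each $p'\in\mathcal P$, with $\theta'=\sqrt{(1-p')/p'}$, compute
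$$\hat w_t^{p'}=\frac{2\chi_t}{\pi_t}(\theta')^{2Z_t-1}Y_t,\qquad v_{p'}=\sum_t\Big(1-\frac{\pi_t}2\Big)(\hat w_t^{p'})^2.$$
Set $s_j=\max_{p'}v_{p'}$, and let $L_j$ be block diagonal with blocks
$$L_{j,p'}=\mathsf H(\hat w^{p'})^\top\mathsf H(\hat w^{p'})+(s_j-v_{p'})I.$$
4. **Estimate.** Let $A$ be the matrix of the map $x\mapsto(\mathsf H(x)a,\mathsf B(x)a)$. Put
$$u=\frac{Z^\circ-p}{\sqrt{p(1-p)}},\qquad \xi=A(A^\top A)^{-1}u,\qquad \hat c=\Lambda(L_{j,p}+\Lambda)^{-1}a,$$
$$\Theta_j=\sum_t\frac{1-\chi_t}{1-\pi_t}\,Y_t\Big(\frac{Z_t}p-\frac{1-Z_t}{1-p}\Big)-\xi^\top\begin{pmatrix}\mathsf H(\hat w^p)(a-\hat c)\\ \mathsf B(\hat w^p)a\end{pmatrix}.$$
5. **Update.** With $\mathrm{KL}(X\|X')=\operatorname{tr}X(\log X-\log X')$, set
$$X_{j+1}=\arg\min_{X\in\mathcal K}\ \operatorname{tr}\big(XL_j(L_j+2\Lambda)^{-1}\big)+\mathrm{KL}(X\|X_j).$$

Report $\hat\tau=T^{-1}\sum_j\Theta_j$.

The inverse in Step 4 exists because the convolution of two nonzero finite sequences is nonzero.

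**Theorem 4.1.** *The Filter-OMD estimator is unbiased. Under Assumption 1, for all $m\ge1$,*
$$\mathcal R_T(m)\le\frac{K(1+C^4)}{\delta^2}\Big(\frac{m\log T}{T}\Big)^{1/5}.$$

The bound allows $\delta$ to tend to zero slowly. It also shows that a single procedure competes with designs of infinite memory, such as stationary aperiodic Markov chains.

**Corollary 4.2.** *Run Filter-OMD with $m=\lceil\sqrt T\rceil$. Under Assumption 1, every fixed stationary design $D$ with $p\in[\delta,1-\delta]$ and $\sum_k|\gamma(k)|<\infty$ satisfies*
$$\limsup_{T\to\infty}\big(T\operatorname{Var}(\hat\tau)-TV(D)\big)\le0.$$

## 5 The Memory Threshold: A Limit for All Procedures

The logarithm in Theorem 4.1 cannot be removed. A design with memory $m$ can concentrate its spectrum near any one of about $m$ frequencies. Even pure noise happens to be weak at some of them, and the oracle knows which. No feasible procedure can exploit this.

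**Theorem 5.1.** *There are absolute constants $c_0>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $m\ge2$, and for every procedure, some outcome sequence satisfying Assumption 1 with $C=2$ has*
$$\mathcal R_T(m)\ge c_0\min\Big\{1,\sqrt{m\log m/T}\Big\}.$$
*The sequence also has $S(0),S(1)\ge1/2$ and $\rho\ge-1/2$.*

The estimator may be biased. The last sentence shows that the non-degeneracy conditions of Dai, Gradu and Harshaw (2023) do not help. Since $m\log m=o(T)$ is equivalent to $m\log T=o(T)$, the two theorems answer our question.

**Corollary 5.2.** *Fix $\delta$ and $C\ge2$. There are procedures with $\limsup_T\sup_y\mathcal R_T(m)\le0$, where the supremum is over outcomes satisfying Assumption 1, if and only if $m=o(T/\log T)$.*

## 6 Large-Sample Inference

The products $y_t(1)y_t(0)$ are never observed, so we estimate a variance bound. Let $\hat S(k)^2=T^{-1}\sum_t(2\chi_t/\pi_t)\mathbf 1[Z_t=k]Y_t^2$, and define
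$$T\cdot\widehat{\mathrm{VB}}=\Big[\frac1T\min_{(D,a)\in\mathcal M}\sum_j\big(a^\top L_{j,p}a-s_j\big)+2\hat S(1)\hat S(0)\Big]_++\sqrt\varepsilon,$$
where $p$ is the probability of $D$.

**Theorem 6.1.** *Fix $\delta$, and suppose that Assumption 1 holds and $m=o(T/\log T)$. Under Filter-OMD, for every $\alpha\in(0,1]$,*
$$\liminf_{T\to\infty}\Pr\Big(|\hat\tau-\tau|\le\alpha^{-1/2}\,\widehat{\mathrm{VB}}^{1/2}\Big)\ge1-\alpha.$$
*Moreover, $T\cdot\widehat{\mathrm{VB}}\le TV_m^*+2(1-\rho)S(1)S(0)+o_p(1)$.*

The bound $4S(1)S(0)$ used with Clip-OGD exceeds the normalized Neyman variance by the same amount, $2(1-\rho)S(1)S(0)$. The whole improvement in the oracle therefore passes to the variance bound. No condition against superefficiency is needed.

## 7 Comparison with Existing Designs

Call a procedure *unitwise* if it draws $Z_t$ with conditional probability $P_t\in(0,1)$ and uses the adaptive AIPW estimator, with these probabilities and with arbitrary predictions computed from earlier units. Zero predictions give the adaptive Horvitz–Thompson estimator. In the absence of covariates, this class contains the procedures of Dai, Gradu and Harshaw (2023), Noarov et al. (2025), and Chen et al. (2025).

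**Proposition 7.1.** *Let $2\le m\le T$. Every unitwise procedure has $\mathcal R_T(m)\ge1-2/T$ on some outcomes bounded by 2. It also has $\operatorname{Var}(\hat\tau)\ge(m/4)V_m^*$ on some such outcomes.*

Better prediction from past units is therefore no substitute for correlated assignment.

## 8 Conclusion

An adaptive experiment can match the best stationary design up to memory $o(T/\log T)$, and no further. Our guarantee is for an adjusted estimator, and its slow rate makes it a large-sample statement.

Three questions remain. First, the optimal exponent of $m\log T/T$ lies between $1/5$ and $1/2$, and we have not determined it. Second, the full menu can be exponentially large in $m$. The same proof gives the guarantee relative to any smaller menu that keeps the Bernoulli entries, but we have no efficient implementation for all of $\mathcal D_m$. Third, a central limit theorem would give narrower intervals.

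# Appendix

## A Regret Analysis for Filter-OMD

If $\varepsilon>1/2$, then $T\operatorname{Var}(\hat\tau)\le4C^2$ and Theorem 4.1 is immediate. Assume $\varepsilon\le1/2$. Then $m\le\varepsilon T$, $d\le T^2$ and $\Lambda\log T\le2\varepsilon T$.

Write $q_t=y_t(1)^2+y_t(0)^2$. Since $\theta^2+\theta^{-2}\le1/\delta$, we have $(w_t^p)^2\le q_t/\delta$. Define the capped loss
$$\psi_\Lambda(L)=\Lambda L(L+\Lambda)^{-1},\qquad\text{so that }\psi_\Lambda(L)\preceq L\text{ for }L\succeq0.$$

We condition on the offset $O$ until stated otherwise. The pair $(L_j,s_j)$ depends only on the pilot indicators and pilot coins of epoch $j$. It is therefore independent of all earlier epochs and of the draws of $(D,a)$ and $Z^\circ$.

### A.1 The Variance in One Epoch

Fix an epoch and $p\in\mathcal P$, and drop their indices. Sums over $t$ range over the epoch. Define
$$\Phi=\frac{M}{\varepsilon^2\delta^2}\sum_tq_t^2,\qquad \Delta=\frac1\delta\sum_t\pi_tq_t+\frac\Phi\Lambda,\qquad \mu=\mathbb Es-2\sum_ty_t(1)y_t(0).$$
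None of these depends on $p$.

Let $n=\hat w-w$ be the pilot noise, whose coordinates are independent and centered. Let $\sigma^2=\sum_t\mathbb En_t^2$, and let $\sigma_\partial^2$ be the same sum over edge units. Put
$$H=\mathsf H(w),\qquad N=\mathsf H(n),\qquad \hat H=H+N,\qquad \kappa=s-v_p\ge0,$$
so that $L=\hat H^\top\hat H+\kappa$.

Let $e_t$ be the standard basis vectors of $\mathbb R^M$ and let $E_t=\mathsf H(e_t)$. We use two facts about windows.

- **(W1)** $E_t^\top E_t+\mathsf B(e_t)^\top\mathsf B(e_t)=I$, and $\mathsf B(e_t)=0$ for inner $t$. Indeed, unit $t$ occupies each position in exactly one window, and all windows containing an inner unit lie in the epoch.
- **(W2)** For inner $t$, the matrix $H^\top E_t$ is symmetric. Its $(l,l')$ entry is $(w_{t+l-l'}+w_{t-l+l'})/2$.

The first lemma collects the moments of the pilot.

**Lemma A.1.** *We have $\mu=\sigma^2+\mathbb E\kappa$ and*
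$$H^\top H+\mu-\sigma_\partial^2\preceq\mathbb EL\preceq H^\top H+\mu.$$
*Moreover, $\sigma_\partial^2\lesssim\Delta$, $\ \mathbb E\|n\|^4+\mathbb Es^2\lesssim\Phi$, and $\sigma^2\le\mu\lesssim\sqrt\Phi$. If $N'=\sum_{t\in G}n_tE_t$ for a fixed set $G$, and $x$ is fixed with $\|x\|\le1$, then $\mathbb E\|N^\top N'x\|^2\lesssim\Phi$.*

*Proof.* We have $\mathbb E\hat w_t^2=(2/\pi_t)\big(\theta^2y_t(1)^2+\theta^{-2}y_t(0)^2\big)$. Hence
$$\mathbb En_t^2=(1-\pi_t/2)\,\mathbb E\hat w_t^2-2y_t(1)y_t(0),$$
and summing gives $\mu=\sigma^2+\mathbb E\kappa$. The matrix bounds follow from (W1) and
$$\mathbb EL=H^\top H+\sum_t(\mathbb En_t^2)E_t^\top E_t+\mathbb E\kappa.$$
For edge units, $\mathbb En_t^2\le4q_t/\delta=8\pi_tq_t/\delta$. Thus $\sigma_\partial^2\le8\Delta$.

Let $\Xi=(4/\delta)\sum_t\chi_tq_t/\pi_t^2$. It bounds $\|\hat w^{p'}\|^2$ for every $p'$, so it also bounds $s$ and $\kappa$. By Cauchy–Schwarz and $1/\varepsilon\le M$,
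$$\mathbb E\Xi^2\le\frac{16}{\delta^2}\Big[\Big(\sum_t\frac{q_t}{\varepsilon}\Big)^2+\sum_t\frac{q_t^2}{\varepsilon^3}\Big]\le32\Phi.$$
Since $\|n\|^2\le2\Xi+2\sum_tq_t/\delta$, the moment bounds follow.

For the last claim, expand the squared norm as a sum over four indices. Each coefficient has absolute value at most one, because $\|E_t\|\le1$. The expectation of a term vanishes unless its indices pair up. The sum is therefore at most $3\sum_{t,t'}\mathbb E[n_t^2n_{t'}^2]=3\mathbb E\|n\|^4$. ∎

The next lemma bounds the variance by the capped loss. It holds however poorly the design fits the outcomes. The proof compares the fitted filter $\hat c$ with its noiseless version, and uses (W2) to show that the fit does not track the pilot noise.

**Lemma A.2.** *Given the earlier epochs and the drawn entry $(D,a)$, the estimate $\Theta$ has mean $\sum_t\tau_t$ and variance at most*
$$\mathbb E\big[a^\top\psi_\Lambda(L)a\big]-\mu+K\Delta.$$

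*Proof.* **Step 1: Reduction to a residual.** Let $\nu_t=(\pi_t-\chi_t)/(1-\pi_t)$ and $n_t^\circ=\nu_tw_t$. The $\nu_t$ are independent and centered, with variance at most $2\pi_t$. Hence $\mathbb E\|n^\circ\|^2\le2\Delta$.

By (3), $A^\top A=\Gamma=\operatorname{Cov}(u)$. So $\xi$ is centered, its covariance is an orthogonal projection, and $\xi^\top Ax=u^\top x$ for all $x$. By (1),
$$\Theta-\sum_t\tau_t=\sum_t\nu_t\tau_t+\xi^\top\binom{r}{r_\partial},$$
where
$$r=\mathsf H(w+n^\circ)a-\hat H(a-\hat c),\qquad r_\partial=\mathsf B(n^\circ-n)a.$$
The vector $\xi$ is independent of $(\nu,r,r_\partial)$. The error is therefore centered, with variance at most $2\sum_t\pi_t\tau_t^2+\mathbb E\|r_\partial\|^2+\mathbb E\|r\|^2$. By (W1), $\mathbb E\|r_\partial\|^2\le2\mathbb E\|n^\circ\|^2+2\sigma_\partial^2$. The variance is thus at most $\mathbb E\|r\|^2+K\Delta$.

**Step 2: The noiseless filter.** Put $c=\Lambda(H^\top H+\Lambda)^{-1}a$, $b=a-c$ and $\beta=\|b\|$. These are deterministic, and
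$$\|c\|\le1,\qquad\beta\le1,\qquad H^\top Hc=\Lambda b,\qquad\|Hc\|^2=\Lambda c^\top b\le\Lambda\beta. \tag{4}$$
The quadratic $J(x)=x^\top Lx+\Lambda\|a-x\|^2$ is minimized at $\hat c$, and $J(\hat c)=a^\top\psi_\Lambda(L)a$.

Let $g=\hat c-c$ and $h=(L-H^\top H)c$. By (4), $(L+\Lambda)g=-h$. Therefore
$$\mathcal E:=J(c)-J(\hat c)=h^\top(L+\Lambda)^{-1}h=g^\top(L+\Lambda)g\ge\|\hat Hg\|^2+\Lambda\|g\|^2. \tag{5}$$

**Step 3: The fitted filter is close to the noiseless one.** Split $N=N_{\rm in}+N_\partial$ according to inner and edge units. By (W2), $H^\top N_{\rm in}=N_{\rm in}^\top H$. Hence
$$h=\hat H^\top N_\partial c+h_1,\qquad h_1=(N_{\rm in}+N)^\top Hc+N^\top N_{\rm in}c+\kappa c.$$
We have $\hat H(L+\Lambda)^{-1}\hat H^\top\preceq I$ and $(L+\Lambda)^{-1}\preceq I/\Lambda$. It follows that
$$\mathcal E\le2\|N_\partial c\|^2+2\|h_1\|^2/\Lambda.$$
Independence of the $n_t$ gives
$$\mathbb E\|N_\partial c\|^2\le\sigma_\partial^2,\qquad\mathbb E\|(N_{\rm in}+N)^\top Hc\|^2\le4\sigma^2\|Hc\|^2\le4\sigma^2\Lambda\beta.$$
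By Lemma A.1, the other two terms of $h_1$ have second moment at most $K\Phi$. Thus
$$\mathbb E\,\mathcal E\lesssim\Delta+\beta\sqrt\Phi. \tag{6}$$

**Step 4: A lower bound on the capped loss.** We have $1-2\beta\le\|c\|^2\le1$, so Lemma A.1 gives
$$\mathbb EJ(c)\ge\|Hc\|^2+\Lambda\beta^2+\mu(1-2\beta)-\sigma_\partial^2.$$
Together with (6), this yields
$$\mathbb EJ(\hat c)-\mu\ge\|Hc\|^2+\Lambda\beta^2-K(\Delta+\beta\sqrt\Phi). \tag{7}$$

**Step 5: An upper bound on the residual.** Since $a-\hat c=b-g$,
$$r=Hc+\mathsf H(n^\circ)a-Nb+\hat Hg.$$
The two middle terms are centered, with second moments at most $2\Delta$ and $\sigma^2\beta^2$. By (4),
$$2\langle Hc,\hat Hg\rangle=2\Lambda b^\top g+2(N^\top Hc)^\top g\le\frac{\Lambda\beta^2}2+3\Lambda\|g\|^2+\frac{\|N^\top Hc\|^2}\Lambda.$$
The last term has expectation at most $\sigma^2\beta$. Expanding $\|r\|^2$ around $Hc$ and using (5) and (6),
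$$\begin{aligned}\mathbb E\|r\|^2&\le\|Hc\|^2+\tfrac12\Lambda\beta^2+\sigma^2\beta+6\Delta+3\sigma^2\beta^2+3\,\mathbb E\,\mathcal E\\&\le\|Hc\|^2+\tfrac12\Lambda\beta^2+K(\Delta+\beta\sqrt\Phi).\end{aligned}$$
Subtracting (7) gives
$$\mathbb E\|r\|^2-\big(\mathbb EJ(\hat c)-\mu\big)\le K\Delta+K\beta\sqrt\Phi-\tfrac12\Lambda\beta^2\le K\Delta+\frac{K^2\Phi}{2\Lambda}\lesssim\Delta.\qquad∎$$

### A.2 The Learning Rule and the Menu

Mirror descent controls exactly the capped loss. The argument is standard, and we include it for completeness.

**Lemma A.3.** *For every $X\in\mathcal K$,*
$$\sum_j\operatorname{tr}X_j\psi_\Lambda(L_j)\le\sum_j\operatorname{tr}X\psi_{2\Lambda}(L_j)+2\Lambda\log d.$$

*Proof.* Let $\ell_j=L_j(L_j+2\Lambda)^{-1}=\psi_{2\Lambda}(L_j)/(2\Lambda)$. Every iterate is positive definite, because at a singular point the objective has slope $-\infty$ toward $I/d$. First-order optimality of $X_{j+1}$ gives
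$$\operatorname{tr}X\ell_j+\mathrm{KL}(X\|X_j)-\mathrm{KL}(X\|X_{j+1})\ge\operatorname{tr}X_{j+1}\ell_j+\mathrm{KL}(X_{j+1}\|X_j).$$
By nonnegativity of relative entropy, the right side is at least $-\log\operatorname{tr}\exp(\log X_j-\ell_j)$. The Golden–Thompson inequality, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}e^Pe^Q$ for symmetric $P,Q$, bounds this below by
$$-\log\operatorname{tr}X_je^{-\ell_j}\ge\operatorname{tr}X_j(I-e^{-\ell_j})\ge\operatorname{tr}X_j\ell_j(I+\ell_j)^{-1}=\frac{\operatorname{tr}X_j\psi_\Lambda(L_j)}{2\Lambda}.$$
Sum over $j$ and use $\mathrm{KL}(X\|I/d)\le\log d$. ∎

The next lemma shows that discretization costs little.

**Lemma A.4.** $\min_{(D,a)\in\mathcal M}T^2V(D)\le T^2V_m^*+KC^2m/\delta^2$.

*Proof.* Take $D\in\mathcal D_m$ and $p'\in\mathcal P$ with $0\le p-p'\le1/T$. Retain each treated assignment independently with probability $p'/p$. The new design has probability $p'$. Its correlations at nonzero lags are multiplied by
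$$\frac{p'(1-p)}{p(1-p')}\in\Big[1-\frac2{\delta T},\,1\Big].$$
The norm of a Toeplitz matrix is at most the $\ell^1$ norm of its defining sequence. Hence $\|\Gamma\|\le2m$, and some menu design with probability $p'$ has $\|\Gamma'-\Gamma\|\lesssim m/(\delta T)$.

On $[\delta,1-\delta]$, the derivatives of $\theta^{\pm1}$ in $p$ are at most $\delta^{-3/2}$ in absolute value. So $\|w^p-w^{p'}\|\lesssim C\delta^{-3/2}T^{-1/2}$. Both vectors have squared norm at most $2C^2T/\delta$. Substituting in (2) proves the claim. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Define
$$U=\min_{(D,a)\in\mathcal M}\sum_j\Big(\mathbb E\big[a^\top\psi_{2\Lambda}(L_{j,p})a\big]-\mu_j\Big).$$
By Lemma A.2, the epoch errors are martingale differences. Thus $\mathbb E[\hat\tau\mid O]=\tau$, and their variances add. The entry drawn in epoch $j$ has conditional mean matrix $X_j$, and both are independent of $L_j$. Lemmas A.2 and A.3 therefore give
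$$\begin{aligned}T^2\operatorname{Var}(\hat\tau\mid O)&\le\sum_j\big(\mathbb E\operatorname{tr}X_j\psi_\Lambda(L_j)-\mu_j+K\Delta_j\big)\\&\le U+2\Lambda\log d+K\sum_j\Delta_j.\end{aligned} \tag{8}$$

Let $H_{j,p}$ be the matrix $H$ for epoch $j$ and probability $p$. For every menu entry, Lemma A.1 gives
$$\sum_j\big(\mathbb E[a^\top L_{j,p}a]-\mu_j\big)\le\sum_j\|H_{j,p}a\|^2\le T^2V(D). \tag{9}$$
The second inequality follows from (3) applied to the whole sequence, since windows contained in different epochs are distinct. Hence $U\le\min_{\mathcal M}T^2V(D)$.

Now average over $O$. A given unit is an edge unit with probability $(2m-2)/M\le2\varepsilon$, so $\mathbb E\pi_t\le2\varepsilon$. Also $\Phi_j/\Lambda=\varepsilon\delta^{-2}\sum_tq_t^2$. By Assumption 1,
$$\mathbb E\sum_j\Delta_j\le4\varepsilon T\big(C^2/\delta+C^4/\delta^2\big). \tag{10}$$
Combine (8)–(10) with Lemma A.4, $m\le\varepsilon T$ and $\Lambda\log d\le4\varepsilon T$, and divide by $T$. ∎

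*Proof of Corollary 4.2.* Run independent copies of $D$ on blocks of length $m$ at a uniform offset. This design lies in $\mathcal D_m$ and has correlations $(1-|k|/m)_+\gamma(k)$. By (2),
$$TV_m^*\le TV(D)+\frac{2C^2}\delta\sum_k\min\{1,|k|/m\}\,|\gamma(k)|.$$
The sum tends to zero by dominated convergence. Apply Theorem 4.1. ∎

## B Analysis of the Lower Bound (Theorem 5.1)

We first measure how much the oracle gains on white noise. We then show that no procedure shares this gain.

### B.1 The Gain of the Oracle

For a frequency $\omega$, cut $\mathbb Z$ into blocks of length $m$ at a uniform offset. Draw an independent uniform phase $\phi\in[0,2\pi)$ for each block. Given these, treat the units independently with probabilities $(1+\cos(\omega t+\phi))/2$. This design lies in $\mathcal D_m$, with $p=1/2$ and
$$\Gamma=\tfrac12(I+G_\omega),\qquad(G_\omega)_{st}=(1-|s-t|/m)_+\cos\omega(s-t).$$
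The matrix $G_\omega$ is positive semidefinite, being an entrywise product of two such matrices. It has trace $T$ and norm at most $m$.

**Lemma B.1.** *For $P,Q\succeq0$,*
$$\log\det(I+P)+\log\det(I+Q)-\log\det(I+P+Q)\le\operatorname{tr}PQ.$$

*Proof.* Let $R_z=(I+zP)^{-1}$. The left side equals $\int_0^1\operatorname{tr}P\big[R_z-(R_z^{-1}+Q)^{-1}\big]dz$. Since $(R_z^{-1}+Q)^{-1}\succeq R_z-R_zQR_z$, the integrand is at most $\operatorname{tr}(R_zPR_zQ)$. Finally, $R_zPR_z\preceq P$. ∎

**Lemma B.2.** *Let $x\sim N(0,I_T)$, $m\ge2$ and $T\ge T_0$. With the infimum taken over designs in $\mathcal D_m$ that have $p=1/2$,*
$$\mathbb E\Big[\|x\|^2-\inf_\Gamma x^\top\Gamma x\Big]\gtrsim\min\big\{T,\sqrt{Tm\log m}\big\}.$$

*Proof.* The quantity in brackets is nonnegative, because $\Gamma=I$ is allowed. It is also nondecreasing in $m$.

For $m=2$, the frequencies $0$ and $\pi$ bound it below by $\frac12|\sum_tx_tx_{t+1}|$. This sum has second moment $T-1$ and fourth moment $O(T^2)$, so its mean absolute value is of order $\sqrt T$. That settles all $m$ below any absolute constant $m_0$. By monotonicity, we may now assume that $m\ge m_0$ and $m\log m\le T$.

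Let $F=\lfloor\sqrt m\rfloor$. For $i\in[F]$, let $\omega_i=\pi i/(2F)$ and $G_i=G_{\omega_i}$. With $h_k=(T-|k|)(1-|k|/m)^2$,
$$\operatorname{tr}G_iG_{i'}=\frac12\sum_{|k|<m}h_k\big[\cos(\omega_i-\omega_{i'})k+\cos(\omega_i+\omega_{i'})k\big].$$
The weights $h_k$ decrease in $|k|$. Summation by parts gives $|\sum_kh_k\cos\zeta k|\le T/\sin(\zeta/2)\le2FT$ for $\zeta\in[\pi/(2F),\pi]$. Since $m\le T/2$, we also have $Tm/3\le\sum_kh_k\le Tm$. Thus, for large $m_0$,
$$Tm/8\le\operatorname{tr}G_i^2\le Tm,\qquad\operatorname{tr}G_iG_{i'}\le2FT\quad(i\ne i').$$

Set $\lambda=\sqrt{\log F/(Tm)}$, so that $\lambda\|G_i\|\le1$. The variables
$$W_i=\det(I+\lambda G_i)^{1/2}\exp(-\lambda x^\top G_ix/2)$$
have mean one. By Lemma B.1, $\mathbb EW_iW_{i'}\le\exp(\lambda^2\operatorname{tr}G_iG_{i'}/2)$. This is at most $\sqrt F$ when $i=i'$, and at most $e$ otherwise. The average of the $W_i$ therefore has second moment at most 4. By the Paley–Zygmund inequality, some $W_i$ is at least $1/2$ with probability at least $1/16$.

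For such an $i$, the bound $\log(1+z)\le z-z^2/6$ on $[0,1]$ gives
$$\lambda x^\top G_ix\le\lambda T-\frac{\log F}{48}+2\log2.$$
For large $m_0$, this implies $x^\top G_ix\le T-\sqrt{Tm\log F}/96$. By Chebyshev's inequality, $\|x\|^2<T-8\sqrt T$ has probability at most $1/32$. So with probability at least $1/32$, the quantity in brackets is at least
$$\tfrac12\Big(\sqrt{Tm\log F}/96-8\sqrt T\Big)\gtrsim\sqrt{Tm\log m}.\qquad∎$$

### B.2 Proof of Theorem 5.1

Draw $\vartheta$ from the centered normal law with variance $T^{-1/4}$. Given $\vartheta$, let all the variables $y_t(1)$ and $-y_t(0)$ be independent $N(\vartheta,1)$.

Let $\eta_t=(2Z_t-1)Y_t$ be the observed member of this pair, and let $\eta_t'=\tau_t-\eta_t$ be the other member. The assignment $Z_t$ is determined before unit $t$ is seen. Hence, given $\vartheta$ and the seed, all the $\eta_t$ and $\eta_t'$ are independent $N(\vartheta,1)$, whatever the design. The data are a function of the seed and $\eta$, and $\tau=T^{-1}\sum_t(\eta_t+\eta_t')$. Averaging over the prior, every estimator therefore satisfies
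$$T\,\mathbb E(\hat\tau-\tau)^2\ge T\operatorname{Var}(\tau\mid\eta)=1+\frac T{T+T^{1/4}}\ge2-T^{-3/4}. \tag{11}$$

For $p=1/2$, we have $w=y(1)+y(0)\sim N(0,2I)$. By (2) and Lemma B.2, there is an absolute $c_1>0$ with
$$\mathbb E[TV_m^*]\le2-c_1\min\big\{1,\sqrt{m\log m/T}\big\}. \tag{12}$$

Let $\mathcal G$ be the event that the outcomes satisfy the conditions in the theorem. A Gaussian tail bound for $\vartheta$ and eighth-moment bounds for the sample averages give $\Pr(\mathcal G^c)=O(T^{-4})$.

On $\mathcal G$ we have $|\tau|\le4$, so truncating $\hat\tau$ to $[-4,4]$ does not increase its regret there. For the truncated estimator, Cauchy–Schwarz gives $T\,\mathbb E[(\hat\tau-\tau)^2\mathbf 1_{\mathcal G^c}]=O(1/T)$. Since $V_m^*\ge0$, (11) and (12) imply
$$\mathbb E[\mathcal R_T(m)\mathbf 1_{\mathcal G}]\ge c_1\min\big\{1,\sqrt{m\log m/T}\big\}-O(T^{-3/4}).$$
The first term is at least $c_1T^{-1/2}$, so it dominates for large $T$. Some outcome sequence in $\mathcal G$ therefore has the claimed regret. ∎

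## C Analysis of the Confidence Intervals (Theorem 6.1)

In this section, constants may depend on $C$ and $\delta$. Expectations are conditional on $O$, and the moment bounds are uniform in $O$.

**Step 1: Simplifying the estimator.** We have $\sum_j\Phi_j=O(\varepsilon\Lambda T)=O(\varepsilon^2T^2)$. The $s_j$ are independent, so Lemma A.1 gives
$$\frac1T\sum_j(s_j-\mu_j)=2\rho S(1)S(0)+O_p(\varepsilon).$$
The estimator $\hat S(k)^2$ is unbiased, with variance $O(1/(\varepsilon T))$. Since $\varepsilon^5T=m\log T$,
$$|\hat S(k)-S(k)|\le|\hat S(k)^2-S(k)^2|^{1/2}=O_p\big((\varepsilon T)^{-1/4}\big)=O_p(\varepsilon).$$
Define $\hat U=\min_{\mathcal M}\sum_j(a^\top L_{j,p}a-\mu_j)$. Then
$$T\cdot\widehat{\mathrm{VB}}=\big[\hat U/T+2(1-\rho)S(1)S(0)+O_p(\varepsilon)\big]_++\sqrt\varepsilon. \tag{13}$$

**Step 2: Coverage.** For a fixed symmetric matrix $P$ and a random symmetric matrix $Q$,
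$$\mathbb E\operatorname{tr}e^{P+Q}\le\operatorname{tr}\exp(P+\log\mathbb Ee^Q)$$
(Tropp, 2012, Corollary 3.3). Applying this successively to the independent matrices $Q_j=-L_j/(2\Lambda)$ gives
$$\mathbb E\operatorname{tr}\exp\sum_j(Q_j-\log\mathbb Ee^{Q_j})\le d.$$
Also $\log\mathbb Ee^{Q_j}\preceq\mathbb Ee^{Q_j}-I\preceq-\mathbb E\psi_{2\Lambda}(L_j)/(2\Lambda)$. By Markov's inequality, with probability at least $1-1/T$,
$$\sum_jL_j\succeq\sum_j\mathbb E\psi_{2\Lambda}(L_j)-2\Lambda\log(dT).$$
On this event, $\hat U\ge U-K\varepsilon T$. Together with (8), (10) and (13), we obtain
$$T\cdot\widehat{\mathrm{VB}}\ge T\operatorname{Var}(\hat\tau\mid O)+\sqrt\varepsilon-O_p(\varepsilon).$$
Since $\varepsilon\to0$, we have $\widehat{\mathrm{VB}}\ge\operatorname{Var}(\hat\tau\mid O)$ with probability tending to one. Chebyshev's inequality, conditional on $O$, proves coverage.

**Step 3: Width.** Fix the menu entry with the smallest $V(D)$. The menu contains Bernoulli designs, so $T^2V(D)=O(T)$. In each epoch,
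$$a^\top La=\|Ha\|^2+2\langle Ha,Na\rangle+\|Na\|^2+\kappa.$$
Since $\|Na\|^2\le\|N^\top Na\|$, Lemma A.1 bounds the variance of this expression by $K(\sqrt\Phi\,\|Ha\|^2+\Phi)$. By (9) and $\sqrt{\Phi_j}=O(\varepsilon T)$, these variances sum to $O(\varepsilon T^2)$. Using (9) for the mean, we get $\hat U/T\le TV(D)+O_p(\sqrt\varepsilon)$. Lemma A.4 and (13) complete the proof. ∎

## D Analysis of Unitwise Procedures (Proposition 7.1)

Let $f_t(1),f_t(0)$ be the predictions, and let $\theta_t=\sqrt{(1-P_t)/P_t}$. Applying (1) to the residuals $y_t(k)-f_t(k)$ shows that the unit errors are martingale differences, with
$$T\operatorname{Var}(\hat\tau)=\frac1T\sum_t\mathbb E\Big(\theta_t\big(y_t(1)-f_t(1)\big)+\theta_t^{-1}\big(y_t(0)-f_t(0)\big)\Big)^2.$$

Let $\zeta_0,\dots,\zeta_T$ be independent uniform signs and let $r=1-1/m$. Set $y_t(1)=y_t(0)=\zeta_t+r\zeta_{t-1}$. The sign $\zeta_t$ is independent of every other variable in the $t$-th term, and its coefficient is $\theta_t+\theta_t^{-1}\ge2$. Averaged over the signs, $T\operatorname{Var}(\hat\tau)$ is therefore at least 4.

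Now alternate the treatments within blocks of length $m$, with independent fair starts and a uniform offset. This design lies in $\mathcal D_m$ and has $\gamma(1)=-r$. By (2), the average of $TV_m^*$ over the signs is at most
$$4(1+r^2)-8r^2\,\frac{T-1}T=4-4r^2\Big(1-\frac2T\Big)\le\frac8m+\frac8T\le\frac{16}m.$$
Since $r\ge1/2$, the average regret is at least $1-2/T$. The average of $\operatorname{Var}(\hat\tau)-(m/4)V_m^*$ is nonnegative. Each claim therefore holds for some choice of signs. ∎
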